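# On the Value of Extra States in Training Probabilistic Automata: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe and Warmuth observed that a one-state probabilistic automaton (PA) matches the likelihood of the best $s$-state PA on any string $w$ to within a factor $s^{|w|}$. We ask how much of this factor an efficient algorithm can recover if it may use as many states as it likes, provided that their number does not grow with the string or the alphabet. The answer is a square root. A randomized polynomial time algorithm comes within $(\sqrt s+\epsilon)^{|w|}$, using an automaton that remembers only a hash of the last letter. With no constant number of states can a polynomial time algorithm come within $(\lfloor\sqrt s\rfloor-\epsilon)^{|w|}$, unless **NP** has randomized subexponential time algorithms. The threshold is thus exactly $\sqrt s$ when $s$ is a square. The lower bound rests on a quasi-random proof system with three queries and almost perfect completeness.

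**Keywords.** Probabilistic automata, hidden Markov models, maximum likelihood, overparameterization, hardness of approximation

## 1. Introduction

Abe and Warmuth (1992) studied the *single string maximum likelihood model* (MLM) problem: given a string $w$ over a variable alphabet, find the $s$-state PA most likely to generate it. They proved that for $s=2$ it is NP-hard to approximate within $2^{|w|^{1-\alpha}}$, for any $\alpha>0$. They also noted that letter frequencies alone give an approximation within $s^{|w|}$. In other words, $s$ states save at most $\log s$ bits per letter.

That approximation uses fewer states than the automaton it competes with. We ask what can be done with more. Suppose that an algorithm must compete with four states, but may use a million, or any other constant. How many of the two bits per letter at stake must it still give up?

We show that it must give up exactly one. Let $c^*(s)$ be the infimum of those $c$ for which some constant number of states permits approximation within $c^{|w|}$ in random polynomial time. We prove that
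$$\lfloor\sqrt s\rfloor\le c^*(s)\le\sqrt s .$$
The upper bound is unconditional. The lower bound assumes that **NP** has no randomized subexponential time algorithms.

More precisely, suppose that the best $s$-state PA improves on letter frequencies by a factor $G$ per letter. Our algorithm then improves on them by essentially $\max\{1,G^2/s\}$. This guarantee is optimal whenever $s=kq^2$ and $G=kq$ for integers $k\ge1$ and $q\ge2$. For two states we obtain $1.03\le c^*(2)\le\sqrt2$. The lower bound here is exponential in $|w|$ and survives extra states, though it needs a stronger assumption than Abe and Warmuth's.

The square root has a simple explanation. A state is useful only to the extent that it is tied both to the letter before it and to the letter after it. If it saves more than half of its $\log s$ bits, the two ties overlap. Adjacent letters are then correlated, and convex programming can exploit the correlation. Up to one half, the ties can use disjoint parts of the state, and the saving can be hidden in a relation among three letters.

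Earlier work on larger hypotheses lets the number of states grow. Markov predictors of high order compete with finite-state ones (Feder, Merhav & Gutman, 1992). Closest to our question, Sharan, Kakade, Liang and Valiant (2018) show that a window of $\ell$ letters predicts an $s$-state hidden Markov model (HMM) with excess loss $(\log s)/\ell$. They also give sample size lower bounds for efficient prediction, under a conjecture on random constraint satisfaction. Such a window needs $|\Sigma|^\ell$ states, which is unbounded in our setting even for $\ell=1$. The hardness results of Pitt and Warmuth (1993) and Kearns et al. (1994) allow larger hypotheses, but use targets of growing size. We know of no earlier determination of a threshold of the present kind.

For the lower bound we need three-variable linear systems that are either almost satisfiable or free of every correlation visible to a small automaton. Håstad's (2001) systems do not suffice, because the variables of an equation are correlated even in the unsatisfiable case. Feige (2002) obtains quasi-randomness from an average-case hypothesis. The closest worst-case results are those of Holmerin and Khot (2004), on balanced homogeneous equations, and of Khot (2006). Khot's quasi-random proof system has many queries, and its positive instances only double the probability that all queries fall in one half of the proof. The exact threshold requires three queries and almost perfect completeness. We construct such a system, following Khot in the complexity assumption and in starting from the minimum distance of codes.

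Section 2 fixes notation, and Section 3 gives the algorithm. Section 4 derives the lower bound from the proof system, which is built in Section 5 with the help of Appendices A and B. Section 6 treats training from samples and HMMs. Section 7 lists open problems.

## 2. Preliminaries

Let $w=w_1\ldots w_n$ be a string, $\Sigma$ the set of its letters, and $\rho(z)$ the frequency of $z$ in $w$. An $s$-state *stochastic matrix* consists of numbers $M(i,j,z)\ge0$ with $\sum_{j,z}M(i,j,z)=1$ for each of the $s$ states $i$. It is *deterministic* if $i$ and $z$ determine $j$. An asterisk denotes summation over an argument. Following Abe and Warmuth, we call $M(i,*,z)$ an *out-share* and $M(*,j,z)$ an *in-share* of $z$.

Write $M_z$ for the matrix $M(\cdot,\cdot,z)$. The probability of $w$ from the best initial state is
$$M(w)=\max_i\; e_i^{T}M_{w_1}\cdots M_{w_n}\mathbf 1 .$$
Note that $M(uv)\le M(u)M(v)$. Let $L_s(w)$ be the maximum of $M(w)$ over $s$-state matrices. In particular, $L_1(w)=\prod_t\rho(w_t)$.

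**Definition 2.1 (Gain).** *The gain of $M$ on $w$ is $(M(w)/L_1(w))^{1/n}$. The largest gain of an $s$-state matrix is denoted by $G_s(w)$.*

Abe and Warmuth's observation says that $1\le G_s(w)\le s$.

**Definition 2.2 (Approximation with $r$ states).** *An algorithm approximates the $s$-state MLM problem within $c^{|w|}$ with $r$ states if, on every $w$, it outputs a matrix $M$ with at most $r$ states such that $M(w)\ge c^{-|w|}L_s(w)$ with probability at least $1/2$.*

Our lower bounds use the following assumption, which is weaker than the randomized exponential time hypothesis.

**Assumption H.** *For some $c>0$, satisfiability of formulas of size $\nu$ cannot be decided with bounded error in time $2^{O(\nu^c)}$.*

From now on logarithms are natural.

## 3. Approximation with extra states

**Theorem 3.1.** *There is a randomized algorithm which, given $w$, $s$ and $0<\epsilon\le1/2$, runs in time polynomial in $|w|$, $s$ and $1/\epsilon$ and outputs a deterministic stochastic matrix with at most $2^{\lceil 2s^2/\epsilon^6\rceil}$ states. With probability at least $1/2$, its gain on $w$ is at least*
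$$\max\{1,\;e^{-8\epsilon}G_s(w)^2/s\}.$$

Since $\max\{1,a\}\ge\sqrt a$, we obtain the upper bound.

**Corollary 3.1.** *This algorithm approximates the $s$-state MLM problem within $(e^{4\epsilon}\sqrt s)^{|w|}$. Hence $c^*(s)\le\sqrt s$.*

**Outline of the proof of Theorem 3.1**

We first bound $M(w)^2$ by a product over pairs of adjacent letters. This turns an optimal automaton into a good solution of a convex program. We round the program with random hyperplanes (Goemans & Williamson, 1995), much as bounded vector factorizations are turned into communication protocols (see Linial & Shraibman, 2009). The output is a bigram model with classes of letters as contexts, in the spirit of Brown et al. (1992).

**Proof of Theorem 3.1**

If $\ln(n/\epsilon)>\epsilon n$, then $n<\epsilon^{-3}$, and we output an $n$-state cycle that generates $w$ with probability one. So assume that $\ln(n/\epsilon)\le\epsilon n$.

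Abe and Warmuth's Lemma 5.3 bounds $M(w)$ by out-shares and, separately, by in-shares. The next lemma uses both at the same state.

**Lemma 3.1.** *For every stochastic matrix $M$,*
$$M(w)^2\le M(*,*,w_n)\prod_{t=1}^{n-1}\max_i\;M(*,i,w_t)\,M(i,*,w_{t+1}).$$

**Proof of Lemma 3.1.** Let $O_z$ and $I_z$ be the diagonal matrices of the out-shares and in-shares of $z$. Then $M_z=O_z^{1/2}N_zI_z^{1/2}$, where
$$N_z(i,j)=\frac{M(i,j,z)}{\sqrt{M(i,*,z)M(*,j,z)}}$$
and $0/0=0$. By the Cauchy–Schwarz inequality,
$$(a^TN_zb)^2\le\sum_{i,j}\frac{M(i,j,z)\,a_i^2}{M(i,*,z)}\cdot\sum_{i,j}\frac{M(i,j,z)\,b_j^2}{M(*,j,z)}\le\|a\|^2\|b\|^2 .$$
So $N_z$ has operator norm at most one; this is Schur's test. Now take norms in
$$e_i^TO_{w_1}^{1/2}\,N_{w_1}\,(I_{w_1}O_{w_2})^{1/2}\,N_{w_2}\cdots N_{w_n}\,I_{w_n}^{1/2}\mathbf 1 .$$
The vector on the left has norm at most one, and the vector on the right has squared norm $M(*,*,w_n)$. □

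Let $P$ be the distribution of $(X,Y)=(w_t,w_{t+1})$, where $t$ is uniform modulo $n$. Both marginals of $P$ equal $\rho$. Consider the following program in vectors $u_x,v_y$, for $x,y\in\Sigma$:
$$\begin{aligned}&\text{maximize}&&E_P\ln(\epsilon+\langle u_X,v_Y\rangle)\\&\text{subject to}&&\|u_x\|\le1,\quad\|v_y\|\le s/\epsilon,\quad\langle u_x,v_y\rangle\ge0,\quad E_{\rho\times\rho}\langle u_X,v_Y\rangle\le1.\end{aligned}\tag{3.1}$$

**Lemma 3.2.** *The value of (3.1) is at least $2\ln G_s(w)-\ln s-2\epsilon$.*

**Proof of Lemma 3.2.** Take an optimal $M$, and put
$$u_x(i)=\frac{M(*,i,x)}{M(*,*,x)},\qquad b_y(i)=\frac{M(i,*,y)}{\rho(y)} .$$
Each $u_x$ is a probability vector, and $E\,b_Y(i)=1$ for each $i$. Since $M(*,*,\cdot)/s$ is a distribution, $\prod_tM(*,*,w_t)\le s^nL_1(w)$. Also $\prod_{t\ge2}\rho(w_t)\le nL_1(w)$. Lemma 3.1 therefore gives
$$G_s(w)^{2n}\le n\,s^n\prod_{t<n}\langle u_{w_t},b_{w_{t+1}}\rangle .$$

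Let $v_y=b_y/\mu(y)$, where $\mu(y)=\max\{1,\epsilon\|b_y\|_1/s\}$. The vectors $u_x,v_y$ are feasible, and $E\ln\mu(Y)\le\epsilon E\|b_Y\|_1/s=\epsilon$. Inserting a factor for the pair $(w_n,w_1)$, we get
$$G_s(w)^{2n}\le\frac n\epsilon\,s^ne^{\epsilon n}\prod_{t=1}^n(\epsilon+\langle u_{w_t},v_{w_{t+1}}\rangle).$$
Take logarithms and divide by $n$. □

In terms of the Gram matrix, (3.1) maximizes a concave Lipschitz function under semidefinite and linear constraints. We solve it to within $\epsilon$ in polynomial time. By adding a coordinate in which every $v_y$ vanishes, we make each $u_x$ a unit vector.

Draw $D=\lceil2s^2/\epsilon^6\rceil$ independent standard Gaussian vectors $g_j$, and let $U(x)=(\operatorname{sign}\langle g_j,u_x\rangle)_{j\le D}$. The states of the output are the values taken by $U$. In state $c$ it emits $y$ with probability $P(Y=y\mid U(X)=c)$ and moves to $U(y)$. Started in $U(w_n)$, it generates $w$ with probability $L_1(w)e^{nI}$, where $I\ge0$ is the mutual information between $U(X)$ and $Y$.

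It remains to bound $I$. The random variable
$$Z(x,y)=\frac{\sqrt{\pi/2}}{D}\sum_jU_j(x)\langle g_j,v_y\rangle$$
has mean $\langle u_x,v_y\rangle$ and variance at most $2\|v_y\|^2/D\le\epsilon^4$. Let $Z_+=\max\{Z,0\}$ and $\Delta=|Z_+-\langle u_x,v_y\rangle|$. The inner product is nonnegative, so $\Delta(x,y)$ has mean at most $\epsilon^2$.

Since $Z_+$ depends only on $U(x)$ and $y$, the variational inequality for the Kullback–Leibler divergence gives
$$\begin{aligned}I&\ge E_P\ln(\epsilon+Z_+)-\ln E_{\rho\times\rho}(\epsilon+Z_+)\\&\ge E_P\ln(\epsilon+\langle u_X,v_Y\rangle)-\epsilon-\big(E_P\Delta/\epsilon+E_{\rho\times\rho}\Delta\big).\end{aligned}$$
The last bracket has mean at most $2\epsilon$, so it is at most $4\epsilon$ with probability at least $1/2$. In that event, Lemma 3.2 yields $I\ge2\ln G_s(w)-\ln s-8\epsilon$.

**End of proof of Theorem 3.1**

## 4. Computational complexity of improving on the square root

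**Theorem 4.1.** *Assume H. Fix integers $q\ge2$, $k\ge1$ and $r\ge kq^2$, and fix $\epsilon>0$. No randomized polynomial time algorithm distinguishes strings with $G_{kq^2}(w)\ge kq-\epsilon$ from strings with $G_r(w)\le k+\epsilon$.*

With $s=kq^2$ and $G=kq$ we have $G^2/s=k$, so this matches Theorem 3.1.

**Theorem 4.2.** *Assume H. For fixed $r\ge2$ and $\epsilon>0$, no randomized polynomial time algorithm distinguishes $G_2(w)\ge1.03$ from $G_r(w)\le1+\epsilon$.*

**Corollary 4.1.** *Assume H. Then $\max\{\lfloor\sqrt s\rfloor,1.03\}\le c^*(s)\le\sqrt s$ for every $s\ge2$.*

**Proof of Corollary 4.1 given Theorems 4.1 and 4.2.** The likelihood of a given matrix is computable in polynomial time. An approximation with a smaller base would therefore separate the two cases of Theorem 4.2, or those of Theorem 4.1 with $k=1$ and $q=\lfloor\sqrt s\rfloor$, for small enough $\epsilon$. □

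We reduce from a problem about lists of triples. Probabilities below refer to a uniformly chosen entry $(x,y,z)$ of a list $T$.

**Definition 4.1.** *The list $T$ is $\eta$-linear over a finite abelian group $A$ if there are maps $\alpha,\beta,\gamma$ into $A$ such that*
$$\Pr[\alpha(x)+\beta(y)+\gamma(z)\ne0]\le\eta,\qquad\Pr[\gamma(z)=a]\le\frac{1+\eta}{|A|}\quad\text{for all }a\in A.$$
*It is $\delta$-quasi-random if, for all functions $f,g,h$ with values in $[0,1]$,*
$$|E\,f(x)g(y)h(z)-Ef(x)\,Eg(y)\,Eh(z)|\le\delta .$$

**Theorem 4.3.** *For each $q\ge2$ there is an abelian group $A$ of order $q$ with the following property. For all $\eta,\delta,c>0$, a formula of size $\nu$ can be transformed in deterministic time $2^{O(\nu^c)}$ into a list that is $\eta$-linear over $A$ if the formula is satisfiable, and $\delta$-quasi-random otherwise.*

We prove this in Section 5. By repeating the list, we may assume that it is as long as we wish.

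**Proof of Theorem 4.1 given Theorem 4.3**

Fix a constant $\ell\ge1$. Let $(x_t,y_t,z_t)$, for $t$ modulo $n=|T|^{\ell+2}$, be a cyclic de Bruijn sequence of order $\ell+2$ over the entries of $T$. At a uniformly random position, any $\ell+2$ consecutive triples are thus independent. Define the string $w$ by
$$w_t=(x_t,\;y_{t-1},\;z_{t-2}).$$
Each triple is spread over three letters, and $\rho$ is the product of the three marginals of $T$.

**Lemma 4.1.** *If $T$ is $\eta$-linear over a group of order $q$, and $\eta\le1/(2q)$, then*
$$G_{q^2}(w)\ge\eta^\eta\Big(q\,\frac{1-\eta}{1+\eta}\Big)^{1-\eta}.$$

**Proof of Lemma 4.1.** The states are pairs $(a,b)\in A^2$. In state $(a,b)$, emit $\sigma=(x,y,z)$ with probability
$$\rho(\sigma)\Big(\eta+(1-\eta)\frac{\mathbf 1[\gamma(z)=-b]}{\Pr[\gamma=-b]}\Big)$$
and move to $(\alpha(x),a+\beta(y))$. From the appropriate initial state, the state after $w_t$ is
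$$(\alpha(x_t),\ \alpha(x_{t-1})+\beta(y_{t-1})).$$
The next letter contains $z_{t-1}$. Hence the indicator equals one at all but an $\eta$ fraction of the positions. □

**Lemma 4.2.** *For all $r$ and $\epsilon>0$, and every sufficiently large $\ell$, there is a $\delta>0$ such that $G_r(w)\le1+\epsilon$ whenever $T$ is $\delta$-quasi-random and long enough.*

**Proof of Lemma 4.2.** Let $M$ have $r$ states. Write $|C|$ for the sum of the entries of a nonnegative matrix $C$; this quantity is submultiplicative. Fix a large constant $B\ge1$, and put
$$\mu(\sigma)=\max\Big\{1,\frac{|M_\sigma|}{B\rho(\sigma)}\Big\},\qquad C_\sigma=\frac{M_\sigma}{\rho(\sigma)\mu(\sigma)} .$$
Then $|C_\sigma|\le B$ and $E_\rho\ln\mu\le r/B$. So
$$M(w)/L_1(w)\le e^{nr/B}\,|C_{w_1}\cdots C_{w_n}|.\tag{4.1}$$

Let $Z=|C_{\sigma_1}\cdots C_{\sigma_\ell}|$. If the letters $\sigma_i$ are drawn independently from $\rho$, then $EZ\le r$, because $E_\rho C_\sigma$ has row sums at most one.

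Now let the letters form a random cyclic window of $w$. Expand $Z$ into $r^{\ell+1}$ products, one for each sequence of states. If all triples but one are fixed, each product has the form $B^\ell f(x)g(y)h(z)$ in the remaining triple, with $f,g,h$ taking values in $[0,1]$. This is because $x,y,z$ lie in different letters. Replace the $\ell+2$ triples, one at a time, by independent draws from the three marginals. At the end the letters are independent, so for small $\delta$ the window satisfies
$$EZ\le r+(\ell+2)r^{\ell+1}B^\ell\delta\le r+1 .$$

For each of the $\ell$ possible offsets, cut $w$ into windows and at most two shorter end pieces. This bounds $|C_{w_1}\cdots C_{w_n}|$ by $B^{2\ell}$ times the product of $1+Z$ over those windows. No window is used for two offsets. Averaging the logarithms of these bounds and applying Jensen's inequality, we get from (4.1)
$$\ln G_r(w)\le\frac rB+\frac{\ln(r+2)}{\ell}+\frac{2\ell\ln B}{n}.$$
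Each term can be made arbitrarily small. □

For $k=1$, the two lemmas show that a distinguisher would decide satisfiability in time $2^{O(\nu^c)}$ for every $c>0$, contrary to H.

For general $k$, let $w'$ be the concatenation of $k$ copies of $w$ over disjoint alphabets. Then $L_1(w')=(k^{-n}L_1(w))^k$ and $L_r(w')\le L_r(w)^k$. Hence $G_r(w')\le kG_r(w)$.

In the other direction, take $k$ copies of an optimal $q^2$-state matrix. Redirect each transition, with probability $1/n$, to the initial state of the cyclically next copy. The result generates $w'$ with probability at least $(L_{q^2}(w)/en)^k$. Hence $G_{kq^2}(w')\ge kG_{q^2}(w)(en)^{-1/n}$, and the general case follows from the case $k=1$.

**End of proof of Theorem 4.1**

**Proof of Theorem 4.2.** Take $A=\mathbb Z_2$, and attach an independent uniform bit to $x$. This preserves quasi-randomness, so Lemma 4.2 still applies.

Suppose that $T$ is $\eta$-linear. On the letter $(x,y,z)$, our automaton resets its state to $\alpha(x)$ if the bit is $0$, and adds $\beta(y)$ to its state otherwise. Just before the letter containing $z_t$, its state is
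$$\alpha(x_j)+\beta(y_j)+\cdots+\beta(y_t),$$
where $j\le t+1$ is the time of the last reset. For all but a fraction $2^{-\ell}+O(\ell/n)$ of the positions, such a $j$ exists and exceeds $t-\ell$, so the triples involved are independent. There are three cases.

- If $j=t$, which has probability $1/4$, the state equals $\gamma(z_t)$ with probability at least $1-\eta$.
- If $j=t+1$, the state is independent of the nearly uniform bit $\gamma(z_t)$.
- If $j<t$, the summand $\alpha(x_j)+\beta(y_j)$ is within $O(\eta)$ of uniform, and is independent of the other summands and of $z_t$.

So the state equals $\gamma(z_t)$ with frequency arbitrarily close to $5/8$. In state $a$, let the automaton choose the value $a$ with probability $5/8$, and the other value otherwise. It then emits a letter from $\rho$, conditioned on $\gamma(z)$ having the chosen value. Its gain is arbitrarily close to $2(5/8)^{5/8}(3/8)^{3/8}>1.032$. □

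## 5. A quasi-random proof system with three queries

This section proves Theorem 4.3. Apart from Definition 4.1, the notation here and in the appendices is independent of the earlier sections.

**Proof sketch of Theorem 4.3**

A satisfying assignment is encoded by an alternating $d$-linear form $\phi$. If three matrices share their first $d-1$ columns, and their last columns sum to zero, then the three values of $\phi$ sum to zero. Multiplying each matrix by a random element of $SL_d$ preserves its value and conceals the shared columns. This is the expansion of the Grassmann graph, whose use in proof systems goes back to low-degree testing (see also Khot, Minzer & Safra, 2017).

Every alternating form passes this test, so the formula must be enforced separately. It supplies a random linear check on many values of $\phi$. We spread the check over the three queries by a telescoping sum, and hide each piece in a shuffled bag of decoys. Shuffling is used in related ways by Ishai, Kushilevitz, Ostrovsky and Sahai (2006) and by Raghavendra and Steurer (2010).

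Finally, symmetry forces any correlated test functions to behave like a character of an alternating form. This step is modelled on de Finetti arguments such as that of Brandão and Harrow (2013). If the formula is unsatisfiable, the check cancels every such character.

**Proof of Theorem 4.3**

It suffices to treat $A=\mathbb Z_p$ with $p$ prime. Indeed, the coordinatewise product of two $\eta$-linear lists is $3\eta$-linear over the product group, for $\eta\le1$. The product of two $\delta$-quasi-random lists is $2\delta$-quasi-random, as one sees by replacing one factor at a time.

Let $\mathbb F$ be a field of characteristic $p$ and size $Q$, and let $\chi(\lambda)=\exp(2\pi i\operatorname{Tr}(\lambda)/p)$. Let $\Omega=\mathbb F^{m\times d}$, where $m\ge d\ge2$, with the uniform distribution. A *form* is an alternating multilinear function $\phi:\Omega\to\mathbb F$ of the $d$ columns. For a collection $u$ of matrices, $\phi(u)$ denotes the sum of $\phi$ over its members.

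A nonzero multilinear function $\phi$ of at most $d$ vectors vanishes with probability at most $d/Q$. Averaging over the last vector first shows also that $|E\chi(\phi)|\le d/Q$.

**Lemma 5.1.** *Fix $\eta,\tau,c>0$. There are a constant $d$ and an even constant $J$ with the following property. From a formula of sufficiently large size $\nu$, one can compute a field with $\nu\le Q\le\nu^{O(1)}$, an integer $m=O(\nu^c)$, and a sampler for a random $v\in\Omega^J$. The sampler has $Q^{O(m)}$ equally likely outcomes, and both it and the construction take polynomial time. Each entry of $v$ is uniform on $\Omega$, and:*

1. *If the formula is satisfiable, some form $\phi\ne0$ has $\Pr[\phi(v)\ne0]\le\eta$.*
2. *Otherwise, every form $\phi\neq0$ has $|E\chi(\phi(v))|\le\tau$.*

The proof is in Appendix B. Choose $\tau$ with $\sqrt{3\tau}+9\tau\le\delta$, and let $R=\lceil\tau^{-2}\rceil$. A triple is generated in three steps.

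*Step 1: bags.* For $j=1,\ldots,J+1$, draw $R^{J+1-j}$ independent samples from the sampler, and call them the samples of *level* $j$. Let $v$ be the single sample of level $J+1$. For $j\le J$, *bag* $j$ lists the length-$j$ prefixes of all samples of levels $j$ and $j+1$. Write $B_{\rm odd}$ and $B_{\rm even}$ for the bags of odd and even index.

Let $u$ list the $j$-th matrix of every sample of level $j$, for all $j\le J$, with its first column negated when $j$ is odd. Then $u$ is uniform on $\Omega^k$ for a constant $k$. A sample of level $j\le J$ occurs in bags $j$ and $j-1$, where bag $0$ is empty. The difference between its two occurrences is cancelled by its entry in $u$. Hence, for every form,
$$\phi(B_{\rm odd})-\phi(B_{\rm even})+\phi(u)=-\phi(v).\tag{5.1}$$

*Step 2: cores.* Let $K$ be a constant, chosen below. Write an element of $\Omega^K$ as $(\omega,a)$, where $\omega$ collects the first $d-1$ columns of the $K$ matrices and $a$ collects their last columns. Draw $\omega,a,b$ uniformly, and set
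$$x=((\omega,a),B_{\rm odd}),\qquad y=((\omega,b),B_{\rm even}),\qquad z=((\omega,-a-b),u)\in\Omega^{K+k}.$$
We call the first components the *cores*.

*Step 3: shuffling.* Reorder each bag at random, and reorder the $K+k$ matrices of $z$ at random. Multiply each matrix of $z$, and each core matrix of $x$ and $y$, on the right by an independent uniform element of $SL_d(\mathbb F)$.

The list $T$ has one entry for each outcome of these choices. Its length is $Q^{O(m)}=2^{O(\nu^c\log\nu)}$, which suffices since $c$ is arbitrary.

*Satisfiable formulas.* Take $\phi$ from Lemma 5.1, part 1, and define
$$\alpha(x)=\operatorname{Tr}(\phi(\omega,a)+\phi(B_{\rm odd})),\quad\beta(y)=\operatorname{Tr}(\phi(\omega,b)-\phi(B_{\rm even})),\quad\gamma(z)=\operatorname{Tr}\phi(z).$$
Step 3 does not change these values. By (5.1), their sum is $-\operatorname{Tr}\phi(v)$. Since $z$ is uniform, every nontrivial character of $\gamma(z)$ has mean of modulus at most $d/Q$. So $T$ is $\eta$-linear for large $\nu$.

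*Unsatisfiable formulas.* We need three lemmas, which are proved in Appendix A. A complex function of several matrices is *invariant* if right multiplication of any one of them by an element of $SL_d$ leaves it unchanged. It is *regular* if it is also symmetric in the matrices and has modulus at most one. Norms are $L^2$ norms with respect to probability measures.

**Lemma 5.2.** *If $F(\omega,a)$ is an invariant function of any number of matrices, then $\|E[F\mid\omega]-EF\|\le Q^{-1/2}\|F\|$.*

**Lemma 5.3.** *Let $F$ depend on $(B_{\rm odd},v)$ and $G$ on $B_{\rm even}$, and suppose that neither is changed by reordering a bag. Then $|E[FG]-EF\,EG|\le2\tau\|F\|\|G\|$.*

**Lemma 5.4.** *Given $d,k,\tau$, there is a $K$ such that the following holds for all sufficiently large $Q$ and all $m\ge d$. Let $h$ be regular on $\Omega^{K+k}$, and put $H_{\omega,\xi}(u)=E_a\,h((\omega,a),u)\chi(-\xi\cdot a)$.*

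1. *$E_{\omega,u}|H_{\omega,0}(u)-Eh|\le\tau$.*
2. *For all but a $\tau$ fraction of the $\omega$, every $\xi\ne0$ admits a form $\phi\ne0$ and a number $|c|\le1$ with $\|H_{\omega,\xi}(u)-c\chi(\phi(u))\|\le\tau^2$.*

This fixes $K$. Let $f,g,h$ be test functions, and replace them by their averages over Step 3. We may then omit that step. Now $h$ is regular, while $f$ and $g$ are invariant in their cores and symmetric within each bag.

Define $F_{\omega,\xi}(B_{\rm odd})$ and $G_{\omega,\xi}(B_{\rm even})$ from $f$ and $g$, as $H_{\omega,\xi}$ was defined from $h$. Fourier expansion in $a$ and $b$ gives
$$E\,fgh=E_\omega\sum_\xi E[F_{\omega,\xi}G_{\omega,\xi}H_{\omega,\xi}],\tag{5.2}$$
where the inner expectation is over Step 1. We drop the subscripts. By Parseval's identity, each of $\sum_\xi|F|^2$, $\sum_\xi|G|^2$ and $\sum_\xi|H|^2$ is at most one pointwise.

Given $\omega$, call $\xi\ne0$ *heavy* if $\|F\|^2\ge\tau$, and *light* otherwise. At most $1/\tau$ frequencies are heavy.

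*Light frequencies.* Lemma 5.3, applied to $|F|^2$ and $|G|^2$, gives
$$\sum_{\rm light}E|FG|^2\le\sum_{\rm light}\big(\|F\|^2\|G\|^2+2\tau\|F\|\|G\|\big)\le3\tau .$$
By the Cauchy–Schwarz inequality, the light frequencies contribute at most $\sqrt{3\tau}$ to (5.2).

*Heavy frequencies.* The exceptional $\omega$ of Lemma 5.4 contribute at most $\tau$. For the others, replace $H$ by $c\chi(\phi(u))$ at each heavy frequency, at a total cost of at most $\tau$. By (5.1),
$$FG\,\chi(\phi(u))=\big[F\,\chi(-\phi(B_{\rm odd}))\,\chi(-\phi(v))\big]\cdot\big[G\,\chi(\phi(B_{\rm even}))\big].$$
Since $J$ is even, $v$ is independent of $B_{\rm odd}$. By Lemma 5.1, part 2, the mean of the first bracket has modulus at most $\tau\|F\|$. Lemma 5.3 then bounds the mean of the product by $3\tau\|F\|\|G\|$. Summing over $\xi$, the heavy frequencies contribute at most $5\tau$ in all.

*The zero frequency.* Replacing $H$ by $Eh$ costs $\tau$, by Lemma 5.4. Replacing $E[FG]$ by $E[f\mid\omega]\,E[g\mid\omega]$ costs $2\tau$, by Lemma 5.3. Replacing this product by $Ef\,Eg$ costs $2Q^{-1/2}\le\tau$, by Lemma 5.2.

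Altogether, $|E\,fgh-Ef\,Eg\,Eh|\le\sqrt{3\tau}+9\tau\le\delta$.

**End of proof of Theorem 4.3**

## 6. Application to training and to hidden Markov models

In Abe and Warmuth's training problem, examples are drawn from an arbitrary distribution $D$ on $\Sigma^n$, and a PA includes an initial distribution. Let $Opt$ minimize the Kullback–Leibler divergence $d_{KL}(D,\cdot)$ among $s$-state PAs.

**Corollary 6.1.** *Fix $s$ and $\epsilon>0$, and let $n\ge2$. With polynomial time and sample size one can find, with high probability, a PA $P$ with a constant number of states such that*
$$d_{KL}(D,P)\le d_{KL}(D,Opt)+(\tfrac12\ln s+\epsilon)\,n+O(\ln n).$$
*Under H, for $s\ge4$, no constant number of states allows a coefficient of $n$ below $\ln\lfloor\sqrt s\rfloor$.*

**Proof of Corollary 6.1.** For the lower bound, concentrate $D$ on one string.

For the upper bound, let $m$ be the sample size. We use inequality (3.2) and Lemma 3.1 of Abe and Warmuth (1992). These say that PAs of a given size can be efficiently rounded into a finite class, losing $O(n/m)$ in log-likelihood on each string, and that empirical log-losses converge uniformly on this class for polynomial $m$. It thus suffices to compete on the sample with the rounded $Opt$.

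Concatenate the examples. Modify the rounded $Opt$ so that each transition, with probability $1/n$, redraws its target from the initial distribution. Its log-likelihood on the concatenation is then smaller by at most $\ln(en)$ per example. Apply Corollary 3.1 to the concatenation, repeating to raise the confidence. Finally, give the $r$-state output a uniform initial distribution and round it. Since $M(uv)\le M(u)M(v)$, this last step loses at most $\ln r+O(n/m)$ per example. □

**Corollary 6.2.** *If both the competitor and the output are HMMs, the analogue of $c^*(s)$ is at most $\sqrt s$. Under H, it is at least $\lfloor s^{1/4}\rfloor$ for $s\ge16$.*

**Proof of Corollary 6.2.** An $s$-state HMM is an $s$-state PA. Conversely, a PA is simulated by the standard HMM on pairs of states: $(i,j)$ emits $z$ with probability $M(i,j,z)/M(i,j,*)$ and moves to $(j,l)$ with probability $M(j,l,*)$. Now apply Corollaries 3.1 and 4.1. □

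## 7. Concluding remarks

Of the $\log s$ bits per letter that $s$ states can save, an efficient algorithm with boundedly many states must in the worst case forgo essentially half, and need forgo no more. A model that looks only at the previous letter attains this bound.

Several gaps remain. First, we have not determined $c^*(s)$ when $s$ is not a square, and in particular we do not know $c^*(2)$. Second, for HMMs we have only placed the exponent between $1/4$ and $1/2$. Third, our algorithm uses $2^{O(s^2)}$ states for fixed $\epsilon$, and we have not tried to minimize this number. Finally, a polynomial time version of Theorem 4.3 would replace Assumption H by **RP** $\ne$ **NP**.

## A. Proofs of technical lemmas

We use the orthogonal decomposition $F=\sum_SF^S$ of a function of independent variables (Efron & Stein, 1981). The part $F^S$ depends only on the variables in $S$, and has mean zero in each of them. We also use the following counting fact.

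(∗) Among the subsets of an $N$-set that have a given positive size, at most a fraction $k/N$ lie inside a given $k$-subset.

**Proof of Lemma 5.2.** Expand $F$ in the characters $\chi(\sum_i\operatorname{tr}(\Xi_i^TV_i))$ of its matrices $V_i$. By invariance, the coefficients are constant on the orbits of the action $\Xi_i\mapsto\Xi_ig_i$, with $g_i\in SL_d$. Conditioning on $\omega$ retains exactly those characters in which every $\Xi_i$ has last column zero.

The last column of a uniform $g_i$ is a uniform nonzero vector. If $\Xi_i\ne0$, this vector lies in its kernel with probability at most $1/Q$. So at most a $1/Q$ fraction of each nonzero orbit is retained. □

**Proof of Lemma 5.3.** Decompose $F$ and $G$ with respect to the independent samples of Step 1. Then
$$E[FG]-EF\,EG=\sum_{S\ne\emptyset}E[F^SG^S].$$
If $S$ meets level $1$, then $G^S=0$. Otherwise the lowest level met by $S$ is $j+1$, for some $1\le j\le J$.

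Suppose that $j$ is odd. Then $F$ is symmetric in the samples of levels $j$ and $j+1$ taken together. Consider the sets whose lowest level is $j$ or $j+1$, weighted by $\|F^S\|^2$. By (∗), those that avoid level $j$ carry at most a $1/R$ fraction of the weight. These families are disjoint for different odd $j$, so the sets $S$ with $j$ odd have total weight at most $\|F\|^2/R$.

For even $j$ the same argument applies to $G$. The Cauchy–Schwarz inequality now bounds the sum by $2R^{-1/2}\|F\|\|G\|$. □

For a function $H$ on $\Omega^k$, write $u=(\omega,a)$ as before, and let $\hat H_\omega$ be the Fourier transform in $a$. Define the *defect*
$$D(H)=E_\omega\sum_{\xi\ne\xi'}|\hat H_\omega(\xi)|^2\,|\hat H_\omega(\xi')|^2 .$$

**Lemma A.1.** *Given $d,k$ and $\theta>0$, there is a $\zeta>0$, independent of $m$, with the following property. If $Q\ge1/\zeta$ and $H$ is regular on $\Omega^k$ with $D(H)\le\zeta$, then $\|H-c\chi(\phi(u))\|\le\theta$ for some form $\phi$ and some $|c|\le1$.*

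**Proof of Lemma A.1.** Suppose not, and take a sequence of counterexamples with $\zeta\to0$. Along this sequence, "close" means at distance $o(1)$, and "almost always" means with probability $1-o(1)$. Since $c=0$ fails, we have $\|H\|>\theta$.

*One frequency dominates.* Let $c(\omega)=\hat H_\omega(\xi(\omega))$ be a coefficient of largest modulus, and let $\mu(\omega)$ be the sum of the squared moduli of the others. Then $E\mu^2\le D(H)$, so
$$H\ \text{ is close to }\ c(\omega)\,\chi(\xi(\omega)\cdot a).\tag{A.1}$$
Thus the invariant function $|H|$ is close to a function of $\omega$. By Lemma 5.2, it is close to a constant. Hence $|c(\omega)|\ge\theta/2$ almost always.

*Extracting field values.* For $\lambda\in(\mathbb F^*)^k$, let $u^\lambda$ result from multiplying the last column of each $u_i$ by $\lambda_i$. Let $\Psi(u)\in\mathbb F^k$ maximize $|E_\lambda H(u^\lambda)\chi(-\lambda\cdot\Psi)|$, with ties broken in a fixed order. Diagonal matrices normalize $SL_d$, so $\Psi$ is invariant.

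Each $u^\lambda$ is uniform and has the same $\omega$ as $u$. Distinct characters of $\mathbb F^k$ have correlation at most $1/(Q-1)$ on $(\mathbb F^*)^k$. So (A.1) implies that, almost always,
$$\Psi_i(u)=\xi_i(\omega)\cdot a_i\quad\text{for all }i.\tag{A.2}$$

The right side of (A.2) is linear in the last column of $u_i$, and does not depend on the last columns of the other matrices. An element of $SL_d$ exchanges any column with the last, up to sign. By invariance, for each $j$ the function $\Psi_i$ therefore almost always equals a function with the same two properties for column $j$.

Resampling the columns of the other matrices one at a time, we find that $\Psi_i(u)=\psi_i(u_i)$ almost always, for some $\psi_i:\Omega\to\mathbb F$. For each $j$, the function $\psi_i$ almost always equals a function linear in column $j$. Moreover, $\psi_i(Vg)=\psi_i(V)$ almost always, uniformly in $g\in SL_d$.

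*Multilinearity.* We correct $\psi_i$ one column at a time, changing an $o(1)$ fraction of its values each time. Suppose that it is already linear in each of the first $j-1$ columns, and fix the columns after the $j$-th. Setting column $j$ to $b$ leaves a multilinear function $A(b)$ of the first $j-1$ columns.

A nonzero multilinear function is nonzero on at least half of its inputs. So, for almost every fixing, the identity $A(b+b')=A(b)+A(b')$ holds for almost all $b,b'$. Likewise $A(\lambda b)=\lambda A(b)$ for almost all $b$, uniformly in $\lambda\in\mathbb F^*$.

Blum, Luby and Rubinfeld (1993) show that a map between finite abelian groups that is additive on almost all pairs almost always equals a homomorphism, with bounds independent of the groups. Let $A'$ be this homomorphism. The additive map $b\mapsto A'(\lambda b)-\lambda A'(b)$ vanishes on most inputs, and hence on all of them. So $A'$ is $\mathbb F$-linear. Replace $A$ by $A'$, and by zero for the exceptional fixings. The function is now linear in each of the first $j$ columns.

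After $d$ rounds we have a multilinear $\phi_i$ that almost always equals $\psi_i$. For $g\in SL_d$, the polynomial $\phi_i(Vg)-\phi_i(V)$ has degree at most $d$ and almost always vanishes, so it is zero. Invariance under adding one column to another shows that $\phi_i$ is alternating.

*Conclusion.* By (A.1) and (A.2), the invariant function $H\chi(-\sum_i\phi_i(u_i))$ is close to $c(\omega)$. By Lemma 5.2, it is close to its mean $c$, and $\theta/2\le|c|\le1$. Exchanging $u_i$ and $u_j$, and using the symmetry of $H$, gives $|E\chi(\phi_i-\phi_j)|^2=1-o(1)$. Hence all the $\phi_i$ are equal, which contradicts the choice of the sequence. □

**Proof of Lemma 5.4.** Let $N=K+k$, and decompose $h=\sum_Sh^S$ with respect to its $N$ matrices. Each $h^S$ is invariant and bounded by $2^N$, and its norm depends only on $|S|$.

*Part 1.* By Lemma 5.2, $H_{\omega,0}(u)$ is within $Q^{-1/2}$ of $E[h\mid u]$ in norm. By (∗), the latter has variance at most $k/N$.

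*Part 2.* We need two estimates. The first is
$$E_\omega\sum_\xi D(H_{\omega,\xi})\le k/N.\tag{A.3}$$
To see this, take the Fourier transform of $h$ in the last columns of all $N$ matrices. Weight each pair of frequencies by the product of their squared moduli, averaged over the other columns. The total weight is at most one. By symmetry, the weight of the pairs that differ exactly on a set $S$ of matrices depends only on $|S|$. The left side of (A.3) is the weight of the pairs for which $S$ is a nonempty subset of the last $k$ matrices, so (∗) applies.

The second estimate, as $Q\to\infty$ with $N$ fixed, is
$$E_\omega\max_{\xi\ne0}|E_uH_{\omega,\xi}(u)|\le N^{-1/2}+o(1).\tag{A.4}$$
Let $S_0=\{i:\xi_i\neq0\}$. Then $E_uH_{\omega,\xi}$ is the sum of the coefficients at $(\omega,\xi)$ of the parts $h^S$ with $S_0\subseteq S\subseteq\{1,\ldots,K\}$.

- If some $i$ lies in $S\setminus S_0$, the squared modulus of the coefficient is at most $E_a|E_{a_i}h^S|^2$. Its mean over $\omega$ is at most $1/Q$, by Lemma 5.2 applied to the $i$-th matrix.
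- If $S=S_0$, the squared modulus is at most $E[\,|h^S|^2\mid\omega]$. By Lemma 5.2, this is within $4^NQ^{-1/2}$ of $\|h^S\|^2$ in norm. By symmetry, $\|h^S\|^2\le1/N$.

These bounds depend only on $S$ and $i$, for which there are boundedly many choices. This proves (A.4).

Now put $\theta=\tau^2/3$, and take $\zeta$ from Lemma A.1. Choose $K$ large, and then $Q$ large. By Markov's inequality, all but a $\tau$ fraction of the $\omega$ satisfy
$$D(H_{\omega,\xi})\le\zeta\quad\text{and}\quad|E_uH_{\omega,\xi}|\le\theta\qquad\text{for every }\xi\ne0 .$$
Each $H_{\omega,\xi}$ is regular, so Lemma A.1 supplies $c$ and $\phi$. If $\phi\ne0$, we are done. If $\phi=0$, then $|c|\le2\theta$ and $\|H_{\omega,\xi}\|\le3\theta$, so we may take $c=0$ and any nonzero form instead. □

## B. Proof of Lemma 5.1

We use the following result of Austrin and Khot (2014, Theorem 1.1 and Lemmas 5.1–5.3). For each $p$ there are a constant $\gamma>0$ and a deterministic polynomial time reduction that maps a formula to a linear code over $\mathbb F_p$ and a number $\Delta\in[\gamma,1]$. The relative distance of the code is at most $\Delta/(1+\gamma)$ if the formula is satisfiable, and at least $\Delta$ otherwise.

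Relative distance is multiplicative under tensor products. By taking a constant tensor power, we may replace $1+\gamma$ by $C=(1+\ln(1/\tau))/\eta$, with $\Delta$ still bounded below by a positive constant. Then $t=\lceil\ln(1/\tau)/\Delta\rceil$ is bounded. Let $(g_{ij})$, for $1\le i\le n_1$ and $0\le j<n_0$, be a generator matrix with independent columns.

*Parameters.* Let $b$ be the least integer with $D=b^{d-1}>(n_1+1)n_0$, and let $m=(d-1)b+2$. For a large enough constant $d$, we have $m=O(\nu^c)$. Let $Q$ be the least power of $p$ that is at least $\nu D$. Put
$$\Gamma(X)=X^{D-n_0}+\sum_{i,j}g_{ij}X^{in_0-j}.$$
If $P(X)=\sum_{j<n_0}\sigma_jX^j$, then the coefficient of $X^{in_0}$ in $\Gamma P$ is $\sum_jg_{ij}\sigma_j$. This is the $i$-th symbol of the encoding of $\sigma$.

*Forms as polynomials.* Divide a basis of $\mathbb F^m$ into $d-1$ blocks $\{e_{i,j}:0\le j<b\}$ and a last block $\{e_{d,0},e_{d,1}\}$. Call a form *partite* if it vanishes on every $d$-tuple of basis vectors that contains two vectors from one block. Every form defines two polynomials
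$$P_l(X)=\sum_{0\le a<D}\phi(e_{1,a_1},\ldots,e_{d-1,a_{d-1}},e_{d,l})\,X^a\qquad(l=0,1),$$
where $a=\sum_ia_ib^{i-1}$ in base $b$. This is a linear bijection between partite forms and pairs of polynomials of degree less than $D$. Each coefficient of $P_l$ is a value of $\phi$. So is each evaluation $P_l(\theta)$: take $\sum_j\theta^{jb^{i-1}}e_{i,j}$ as column $i<d$, and $e_{d,l}$ as column $d$.

*The check.* Make the following choices independently and uniformly. For each block $i$, let $W_i$ have its first two columns in the span of that block and its other columns in $\mathbb F^m$. Choose $\theta,\lambda_0,\ldots,\lambda_t\in\mathbb F$ and $i_1,\ldots,i_t\in\{1,\ldots,n_1\}$. With $[X^a]$ denoting a coefficient, consider
$$\sum_{i=1}^d\phi(W_i)\;+\;\lambda_0\big(P_1(\theta)-\Gamma(\theta)P_0(\theta)\big)\;+\;\sum_{l=1}^t\lambda_l\,[X^{i_ln_0}]P_1 .\tag{B.1}$$
After absorbing scalars into columns, this is the sum of $\phi$ over $d+2+t$ matrices that do not depend on $\phi$. Pad them with zero matrices to a fixed number.

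For each of these matrices, with columns $c_1,\ldots,c_d$, draw uniform vectors $r_1,\ldots,r_d$. Replace the matrix by the $2^d$ matrices whose $i$-th column is either $r_i$ or $c_i-r_i$. Each of these is uniform, and by multilinearity the sum of $\phi$ is unchanged. The resulting list is $v$, and its length $J$ is even.

*Part 1.* Let $P_0$ hold the message of a lightest nonzero codeword. Let $P_1=\Gamma P_0$, and let $\phi$ be the corresponding partite form. The first two terms of (B.1) vanish. The third is nonzero with probability at most $t\Delta/C\le\eta$.

*Part 2.* Let $\phi\ne0$. The summands of (B.1) are independent, so $E\chi(\phi(v))$ is a product of factors of modulus at most one. There are three cases.

- If $\phi$ is not partite, some $\phi(W_i)$ is a nonzero multilinear function of the columns of $W_i$. Its factor is at most $d/Q$.
- If $P_1\ne\Gamma P_0$, the factor of the middle term is $\Pr[P_1(\theta)=\Gamma(\theta)P_0(\theta)]\le2D/Q\le2/\nu$.
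- Otherwise $P_0\ne0$, and $\deg P_1<D$ forces $\deg P_0<n_0$. The sampled coefficients are then symbols of the encoding of a nonzero message over $\mathbb F$. Expanding this message in a basis of $\mathbb F$ over $\mathbb F_p$ shows that at least a $\Delta$ fraction of the symbols are nonzero. The last $t$ factors have product at most $(1-\Delta)^t\le\tau$.

In each case $|E\chi(\phi(v))|\le\tau$ for large $\nu$.

**End of proof of Lemma 5.1**
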